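# Sharp Large-Signal Limits of Input Shaping for Lightly Loaded Boost and Buck-Boost Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input shaping regulates a DC-DC converter by adding a function of the duty cycle to a Krasovskii storage function. This paper determines how fast the method can damp a large oscillation. We consider the average boost and buck-boost models with bidirectional switches, a light load and a duty cycle bounded away from one. At no load, removing an energy $E$ takes a time of at least $(1-o(1))E/P^\star$, for every shaping function and every gain schedule. The explicit power $P^\star$ is best possible, whereas time-optimal control needs a time of order $\sqrt E$. For continuous $\mathcal T$ with $\mathcal T(E)/E$ nondecreasing, a fixed shaping function can give a settling time $O(\mathcal T(E))$, uniformly over light loads, if and only if $\int^\infty dE/\mathcal T(E)<\infty$. If the controller has further storage, bounded by $B\le E$, the least time to halve the amplitude at no load is of order $E/\sqrt{1+B}$. Finally, under the original law without a duty limit, and for all gains, the complete rejection of a large enough load makes the boost voltage diverge.

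## I. Introduction

In passivity-based control, the storage function determines which feedback laws are available. Kosaraju, Cucuzzella, Scherpen and Pasumarthy [1] showed that average switched RLC circuits admit a *Krasovskii storage function*
$$S=\tfrac12\dot x^\top M(x)\dot x,\tag{1}$$
with supply-rate $\dot u\,y$, where $u$ is the duty cycle and $y$ a suitable output. Their *input shaping* law,
$$k_d\dot u=-k_i(u-\bar u)-y,\qquad k_d,k_i>0,\tag{2}$$
decreases $S+\frac12k_i(u-\bar u)^2$. For the usual ideal converters it requires no knowledge of the inductance, the capacitance or the load.

The approach has been extended to general nonlinear systems and second-order controllers [2], to DC microgrids [3] and to sampled-data control [4]. An older approach, due to Sanders and Verghese [5], uses the energy of the deviation from a known operating point. Its large-signal stability and performance are studied in [6]. To our knowledge, no lower bound specific to the storage function (1) is known for the large-signal settling time.

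### A. Motivation and Main Contributions

For the boost converter, the convergence conditions of [1, Theorem 4] require a load conductance $G>0$. In that case the constant input $u=\bar u$ already regulates the voltage, but slowly if $G$ is small. Feedback is therefore most needed at light load, and we ask how much damping it can supply there.

Our results concern the average boost and buck-boost models with bidirectional switches. In (i)–(iii), the duty cycle is at most $u_+<1$.

- **(i)** Replace the quadratic term by any shaping function, and let $k_d$ vary arbitrarily. At no load, the mean power with which a large oscillation can be removed is asymptotically at most
$$P^\star=\frac{V_s\,(V_+-V^\star)}{2\pi\sqrt{L/C}},\tag{3}$$
and this constant is sharp (Theorem 1). Here $V_s$ is the source voltage, and $V^\star,V_+$ are the steady voltages at $\bar u,u_+$. The settling time is thus at least linear in the energy $E$, whereas the law of [5] needs only $O(\sqrt E)$.
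- **(ii)** For a fixed shaping function, an integral test characterizes the settling times that are achievable uniformly in the load, under a monotonicity condition. Law (2) followed by a static limiter attains all of them (Theorem 2). For example, $E\ln^2E$ is achievable and $E\ln E$ is not.
- **(iii)** Let the controller have any internal dynamics, with additional storage at most $B\le E$. At no load, the least time to halve the amplitude is of order $E/\sqrt{1+B}$ (Theorem 3).
- **(iv)** Without a duty limit, law (2) can drive the voltage of the unloaded boost converter to infinity, with positive current and $0<u<1$ (Proposition 3).

The lower bounds come from one observation. The output $y$ contains a nonoscillating term proportional to the energy, which ties the duty cycle to the amplitude. Each value of the duty cycle can then be used repeatedly only while the amplitude falls by a bounded amount. The available duty range must be shared among all amplitudes.

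Three ingredients are borrowed: phase averaging, the two switchings per turn of time-optimal oscillator control [7], and the use of a monotone map to bound a passivity-based input [6].

### B. Outline

Section II introduces the model and the class of controls. Section III proves the three limits and their sharpness. Section IV treats law (2), and Section V concludes.

### C. Notation

The imaginary unit is $\mathrm i$. The letter $K$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the numbers $u_-,\bar u,u_+$ of Assumption 1.

## II. Preliminaries and Problem Formulation

### A. Average Converter Models

Consider
$$L\dot I=V_s-(1-u)V,\qquad C\dot V=(1-u)I-G(V-V_0),$$
with $L,C,V_s>0$ and $G\ge0$. For $V_0=0$ this is the boost converter of [1]. For $V_0=V_s$ it is the buck-boost converter, with output voltage $V-V_s$. No sign constraint is imposed on $I$ or $V$.

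We measure time in units of $\sqrt{LC}$, voltage in $V_s$ and current in $V_s\sqrt{C/L}$. The gains $k_d,k_i$ are measured in $V_s^2\sqrt{C/L}$ and $V_s^2/L$. With $g=G\sqrt{L/C}$ and $w=1-u$, the model becomes
$$\dot I=1-wV,\qquad \dot V=wI-\ell,\qquad \ell=g(V-V_0),\quad V_0\in\{0,1\}.\tag{4}$$
We write $z=I+\mathrm iV$ and call $c=1/w$ the *conversion ratio*.

**Assumption 1 (Duty range).** The input is locally absolutely continuous with values in $[u_-,u_+]$, where $0\le u_-<\bar u<u_+<1$.

The corresponding ratios are $c_-<\bar c<c_+$. Thus $V^\star=\bar c$, and we put $\Delta=c_+-\bar c$. Assumption 1 is in force until Section IV.

Differentiating (4) gives
$$\ddot I=\dot uV-w\dot V,\qquad \ddot V=-\dot uI+w\dot I-g\dot V.\tag{5}$$
With $S=\frac12|\dot z|^2$ and $y=\dot IV-\dot VI$, we recover the passivity property of [1]:
$$\dot S=-g\dot V^2+\dot uy.\tag{6}$$

Define the *amplitude*
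$$a=c|\dot z|=|z-\mathrm ic-c\ell|,\qquad\text{so that}\quad S=\frac{a^2}{2c^2}.\tag{7}$$
For $g=0$ and constant $u$, the state rotates about the equilibrium $\mathrm ic$ on a circle of radius $a$. The energy of this oscillation is $a^2/2$, in units of $CV_s^2$.

Substituting $wV=1-\dot I$ and $wI=\dot V+\ell$ into $y$ and into $\dot y=\ddot IV-\ddot VI$ yields
$$cy=-a^2+c^2(\dot I-\ell\dot V),\tag{8}$$
$$\dot y=|z|^2\dot u-\dot V-g(y-V_0\dot I).\tag{9}$$
The same substitutions show that $|V|\le c+a$, and that $1+|z|$ and $1+a$ are comparable for bounded $g$. In particular,
$$|\ell|\le2ga\qquad\text{whenever }a\ge c_++1.\tag{10}$$

### B. Input Shaping with a General Shaping Function

**Definition 1 (Shaped trajectory).** Let $U\subset[u_-,u_+]$ be an interval with $\bar u$ in its interior. A *shaping function* is a function $\Phi\in C^1(U)$ with $\Phi(\bar u)=0$ and $(u-\bar u)\Phi'(u)>0$ for $u\ne\bar u$. A trajectory is *shaped* by $\Phi$ if $u(t)\in U$ and
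$$\dot u\,\big(y+\Phi'(u)\big)\le0\quad\text{for almost all }t.\tag{11}$$

By (6), the function $S_d=S+\Phi(u)$ then satisfies $\dot S_d\le-g\dot V^2$.

**Remark 1 (Scope).** Condition (11) holds for $k_d\dot u=-\Phi'(u)-y$ with any positive $k_d$, which may depend on time, state and load. It is preserved by clipping, rate limits and dead zones. For $g=0$ it says exactly that $S_d$ does not increase.

Nothing is gained by choosing another matrix in (1).

**Proposition 1 (Uniqueness of the Krasovskii storage).** Let $g=0$, $x=(I,V)$, and let $M(x)>0$ be of class $C^3$ on $\mathbb R^2$. Suppose that $\tilde S=\frac12\dot x^\top M(x)\dot x$ is nonincreasing along (4) for every constant $u\in(u_-,u_+)$. Then $\tilde S$ is a positive multiple of $S$.

*Proof.* Put $n=w|z|^2-2V$, so that $2S=1+wn$. For constant $u$, the orbits are the circles on which $n$ is constant. They are periodic, so $\tilde S$ is constant on each. Hence $\tilde S=\Psi(w,n)$, where $\Psi$ is $C^3$ on the connected region $1+wn>0$, $1-u_+<w<1-u_-$.

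For fixed $z$, $\tilde S$ is a polynomial of degree at most two in $w$. The third derivative of $\Psi$ in the direction $(1,|z|^2)$ therefore vanishes. For fixed $(w,n)$, the point $z$ ranges over a circle centered at $\mathrm ic\ne0$, so $|z|^2$ ranges over an interval. Thus all third derivatives vanish, and $\Psi$ is a polynomial of degree at most two. It vanishes on an arc of the hyperbola $1+wn=0$, so it is a multiple of $1+wn$. The multiple is positive because $M>0$. ∎

### C. Problem Formulation

A *descent from $r$ to $r_0<r$* is a time interval on which $a$ starts at $r$, ends at $r_0$ and stays between these values. Every trajectory that lowers the amplitude from $r$ to $r_0$ contains one.

**Objective 1 (Fast damping).** Determine the least duration of a descent along shaped trajectories, for large $r$ and small $g$.

The saturated law of [5] provides the benchmark. Let $\bar z=\bar I+\mathrm iV^\star$ be the equilibrium at $\bar u$. Let $\operatorname{sat}$ clip to a symmetric interval small enough for Assumption 1.

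**Proposition 2 (Time-optimal order).** For $g=0$, every descent from $r$ to $r_0$ lasts at least $r-r_0-2c_+$. For $g\in[0,g_0]$, the law $u=\bar u-\operatorname{sat}(V^\star I-\bar IV)$ reaches the ball $|z-\bar z|\le K$ within time $K(1+a(0))$, where $K$ also depends on $g_0$ and on $\operatorname{sat}$.

*Proof.* For $g=0$, $|z|$ changes at rate at most one and $|a-|z||\le c_+$. This proves the first claim.

Let $\tilde z=z-\bar z$, $H=\frac12|\tilde z|^2$ and $\sigma=V^\star\tilde I-\bar I\tilde V$. Then $\dot H=-g\tilde V^2-\sigma\operatorname{sat}\sigma$. Since $|\bar I|\le Kg$, we obtain $|\tilde I|\le K(1-\dot H)$.

Suppose $R=|\tilde z|$ is large. During a short fixed time, $\tilde z$ moves by at most $R/4$. Hence either $|\tilde I|\ge R/4$ throughout, or $|\tilde V|\ge R/4$ throughout, in which case $|\dot I|\ge R/K$. In both cases $\int|\tilde I|\,dt\ge R/K$. So $H$ falls by at least $R/K$, and $R$ falls by at least $1/K$. ∎

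## III. The Limits of Input Shaping

### A. Properties of Shaped Trajectories

For a shaping function $\Phi$, put
$$\psi(c)=\sqrt{\max\{c\,\Phi'(1-1/c),\,0\}}.$$
We refer to a value of the conversion ratio as a *level*.

**Lemma 1 (Visits to a level).** Consider a shaped trajectory on a compact time interval on which $|\ell|\le\bar\ell$. Almost every level $c$ is visited finitely often, alternately upwards and downwards. At all visits except the first and the last, $a$ lies in one interval of length $b=c(1+\bar\ell)$, which is contained in $[\psi(c)-b,\psi(c)+b]$.

*Proof.* An absolutely continuous function maps null sets, and the set where its derivative vanishes, to null sets. So for almost every level, $\dot c$ exists, is nonzero, and (11) holds at every visit. The visits are then isolated, hence finite in number, and their directions alternate.

By (8), $|cy+a^2|\le ba$. Therefore (11) gives $a^2+ba\ge\psi^2$ at an upward visit and $a^2-ba\le\psi^2$ at a downward one. With $\rho=(\psi^2+b^2/4)^{1/2}$, these imply
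$$a\ge\rho-b/2\quad\text{(upward)},\qquad a\le\rho+b/2\quad\text{(downward)}.$$

Since $S_d=a^2/(2c^2)+\Phi(u)$ is nonincreasing, the amplitudes at successive visits to the same level are nonincreasing. An intermediate visit is downward or follows a downward one. It is also upward or precedes an upward one. It thus satisfies both inequalities. Finally, $\psi\le\rho\le\psi+b/2$. ∎

The next lemma does not use (11).

**Lemma 2 (Damping within a range of ratios).** Let $g$ be sufficiently small and $A-\kappa$ sufficiently large. A descent from $A$ to $A-\kappa$, with duration $T$ and $\lambda=\ln(\max c/\min c)$, satisfies
$$\kappa\le\Big(\frac\lambda\pi+\frac{g(A+K)}2\Big)\big(1+K(\lambda+g)\big)(T+K).$$

*Proof.* Let $c_0=\min c$ and write $z-\mathrm ic_0=\varrho e^{\mathrm i\theta}$. From (4) and (7),
$$\dot\varrho=(1-wc_0)\cos\theta-\ell\sin\theta,\qquad |a-\varrho|\le c-c_0+c|\ell|,\tag{12}$$
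$$\dot\theta=w-\frac{(1-wc_0)\sin\theta+\ell\cos\theta}{\varrho}.$$
We have $0\le1-wc_0\le\lambda$. By (10), $|a-\varrho|\le K(\lambda+ga)$. Hence $a/2\le\varrho\le(A+K)(1+Kg)$ and $|c_0\dot\theta-1|\le K(\lambda+g)$.

Let $f$ be continuous and $2\pi$-periodic, with values in $[0,1]$ and mean $\bar f$. The integral of $(f(\theta)-\bar f)\dot\theta$ is bounded, so
$$\int f(\theta)\,dt\le\bar fT+K+K(\lambda+g)T.$$
Since $\ell=g(\varrho\sin\theta+c_0-V_0)$, we also have
$$-\dot\varrho\le\lambda\max\{-\cos\theta,0\}+g\varrho\sin^2\theta+gc_+.$$
The two periodic functions have means $1/\pi$ and $1/2$. Integrate, and add the endpoint error $K(\lambda+gA)$ between $a$ and $\varrho$. ∎

We now combine the two lemmas. Put
$$\varepsilon=(r^{-2}+g)^{1/4}.$$

**Lemma 3 (Duration of a shaped descent).** Let $\varepsilon$ be sufficiently small and $\sqrt r\le r_0\le r/2$. Consider a shaped descent from $r$ to $r_0$. Let $m$ be the Lebesgue measure of the set of levels that it visits at least three times. Its duration satisfies
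$$T\ge(1-K\varepsilon)\frac{(r-r_0)^2}{D},\qquad D=\frac m\pi+\frac{gr^2}4+K\varepsilon(1+gr^2).$$

*Proof.* We use $r^{-1}\le\varepsilon^2$, $g\le\varepsilon^4$ and $1+gr^2=r^2\varepsilon^4$. Let $n=\lceil\varepsilon^{-3}\rceil$, $\kappa=(r-r_0)/n$ and $A_k=r_0+k\kappa$.

Let $J_k$ end when $a$ first reaches $A_{k-1}$, and begin at the last earlier time at which $a=A_k$. The intervals $J_1,\dots,J_n$ are nonoverlapping descents. Denote their durations by $T_k$, and put $\lambda_k=\int_{c(J_k)}dc/c$.

By (10), Lemma 1 applies with $\bar\ell=2gr$. For almost every level, the first and last visits account for at most two of the intervals $J_k$. The other visits, if there are any, account for at most $c(1+2gr)/\kappa+2$ of them. Integrating this count against $dc/c$ gives
$$\kappa\sum_k\lambda_k\le m(1+2gr)+K\kappa\le m+Kr\varepsilon^3.\tag{13}$$

Let $\nu_k=\lambda_k/\pi+g(A_k+K)/2$. Since $\kappa\sum_kA_k\le r^2/2+r\kappa$ and $r\varepsilon^3\le\varepsilon(1+gr^2)$, we obtain $\kappa\sum_k\nu_k\le D$.

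Call $k$ *good* if $\lambda_k\le\varepsilon$. The right side of (13) is at most $Kr\varepsilon^2$, so the number $n'$ of good indices satisfies $\kappa n'\ge(1-K\varepsilon)(r-r_0)$. For good $k$, Lemma 2 gives $T_k+K\ge(1-K\varepsilon)\kappa/\nu_k$. By the Cauchy–Schwarz inequality,
$$T+Kn\ge(1-K\varepsilon)\frac{(\kappa n')^2}{\kappa\sum_k\nu_k}\ge(1-K\varepsilon)\frac{(r-r_0)^2}D.$$
Finally, $D\le Kr^2\varepsilon^4$, so $Kn\le K\varepsilon(r-r_0)^2/D$. ∎

### B. The Best Damping Power

**Theorem 1 (Sharp limit for input shaping).** Let Assumption 1 hold.

**(a)** For every $r\ge4$, $g\ge0$ and every shaping function, a shaped descent from $r$ to $\sqrt r$ has duration
$$T\ge(1-K\varepsilon)\,\frac{r^2}{\Delta/\pi+gr^2/4}.$$

**(b)** Let $g=0$. For each large $r$ there are a shaping function and a shaped descent from $r$ to $\sqrt r$, such that $T=(1+o(1))\pi r^2/\Delta$ as $r\to\infty$.

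*Proof.* For (a), we may assume that $\varepsilon$ is small, since otherwise the bound is trivial for large $K$. A downward visit to a level $c\le\bar c$ requires $y\ge0$. By (8) and (10) this gives $a\le c(1+2ga)$, which is false on the descent. So almost every such level is visited at most once, and $m\le\Delta$. Apply Lemma 3, noting that $\sqrt r/r\le\varepsilon$.

For (b), write $z-\mathrm ic=ae^{\mathrm i\theta}$. Then
$$\dot a=-\dot c\sin\theta,\qquad \dot\theta=\frac1c-\frac{\dot c\cos\theta}a,\qquad -cy=a^2+ca\sin\theta.\tag{14}$$
Fix $\delta\in(0,1/4]$. Choose a smooth $2\pi$-periodic function $q$ as follows. It rises from $-(1-2\delta)$ to $1-2\delta$ on an arc where $\sin\theta\ge1-\delta$. It falls back on an arc where $\sin\theta\le-(1-\delta)$, and it is constant elsewhere.

With $\beta=\Delta/(r+c_+)$, define
$$\eta=(c-\bar c)/\beta,\qquad \Phi'(u)=\eta|\eta|/c.\tag{15}$$
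Start at $a=r$ and impose $\eta=a+cq(\theta)/2$. By (14), this relation is preserved by the smooth equation
$$\dot c\,\Big[1+\beta\Big(\sin\theta-\frac q2+\frac{cq'\cos\theta}{2a}\Big)\Big]=\frac\beta2q'.$$
While $a\ge\sqrt r$, we have $\dot c=\frac\beta2q'(1+O(\beta))$, with constants depending on $\delta$. Since $q'\sin\theta\ge0$, the amplitude is nonincreasing. The imposed relation then keeps $c$ in $(\bar c,c_+)$. Moreover,
$$-c\,(y+\Phi')=ca(\sin\theta-q)-c^2q^2/4.$$
Wherever $q'\ne0$, the factor $\sin\theta-q$ has the sign of $q'$ and modulus at least $\delta$. Thus (11) holds for large $r$.

During one turn, $c$ changes by $O(\beta)$. The turn lasts $2\pi c(1+O(\beta))$ and lowers $a$ by
$$\frac{\beta c}2(1+O(\beta))\int_0^{2\pi}q'\sin\theta\,d\theta\ \ge\ 2\beta c(1-3\delta)(1+O(\beta)).$$
Hence $T\le(1+o(1))\pi r^2/((1-3\delta)\Delta)$. Let $\delta$ tend to zero sufficiently slowly, and use (a). ∎

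**Remark 2 (Physical units).** With $E=CV_s^2r^2/2$ and $P^\star$ from (3), part (a) reads
$$T\ge(1-o(1))\,\frac{E}{P^\star+GE/(4C)}\qquad\text{as }E\to\infty,\ G\to0.$$
It holds even if the controller knows the load, the model and the initial state.

### C. A Fixed Shaping Function

In Theorem 1(b), the shaping function is tuned to the initial energy. We now require one function for all energies. Consider law (2) followed by a limiter:
$$k_d\dot\eta=-k_i\eta-y,\qquad u=\chi(\eta).\tag{16}$$
Here $\chi:\mathbb R\to(u_-,u_+)$ is $C^1$, with $\chi'>0$ and $\chi(0)=\bar u$. Its trajectories are shaped by the function $\Phi$ with $\Phi'=k_i\chi^{-1}$, and
$$\dot S_d=-g\dot V^2-k_d\chi'(\eta)\dot\eta^2.\tag{17}$$

**Theorem 2 (Integral test).** Let Assumption 1 hold and fix $g_0,k_d,k_i>0$. Let $\mathcal T:[1,\infty)\to(0,\infty)$ be continuous, with $\mathcal T(E)/E$ nondecreasing. The following are equivalent.

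**(a)** $\int_1^\infty dE/\mathcal T(E)<\infty$.

**(b)** There is a limiter $\chi$ with the following property. For each $\delta>0$ there is $K_\delta$ such that, for all $g\in[0,g_0]$ and $E\ge1$, every solution of (4), (16) with $a(0)^2/2+|\eta(0)|\le E$ satisfies
$$S_d(t)\le\delta\qquad\text{for }t\ge K_\delta\mathcal T(E).$$

**(c)** There are a shaping function and a constant $K_0$ such that, for all large $E$ and all $g\in(0,g_0]$, some shaped trajectory lowers $a^2/2$ from $E$ to $E/4$ within time $K_0\mathcal T(E)$.

Since $V=c(1-\dot I)$, statement (b) gives global regulation to $V^\star$ with a bounded duty cycle, uniformly in the load.

*Proof.* Constants may now also depend on $g_0,k_d,k_i,\mathcal T,K_0$. Statement (b) implies (c) by taking $\eta(0)=0$.

Assume (c). For large $k$, apply Lemma 3 with $r=2^k$, $r_0=r/2$, $g=r^{-3}$ and $E_k=r^2/2$. This gives
$$E_k/\mathcal T(E_k)\le K(m_k+2^{-k/2}).$$
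By Lemma 1, almost all levels counted in $m_k$ satisfy
$$2^{k-1}-2c_+\le\psi(c)\le2^k+2c_+.$$
The function $\psi$ does not depend on $k$, so each level is counted for at most two large values of $k$. Thus $\sum m_k<\infty$. Since $\int_{E_k}^{4E_k}dE/\mathcal T(E)\le3E_k/\mathcal T(E_k)$, statement (a) follows.

It remains to derive (b) from (a).

*Step 1: choice of the limiter.* Let $N=a^2/2+|\eta|$ and $N(0)\le E$. For any limiter, $\Phi\le k_i|\eta|$, so $S_d\le(1+k_i)E$ at all times. Hence $|z|^2$, $|\dot z|^2$ and $|y|$ are at most $KE$. By (16), $|\eta|\le K_1E$ and $|\dot\eta|\le KE$, where $K_1$ does not depend on $\chi$. Define
$$\chi'(s)=\frac{\beta}{\mathcal T(\max\{1,|s|/K_1\})}.$$
By (a), the range of $\chi$ lies in $(u_-,u_+)$ for small $\beta>0$. Since $\chi'$ is even and nonincreasing on $[0,\infty)$, we have $|s|\chi'(s)\le1$.

Write $\mathcal T=\mathcal T(E)$, and note that $\mathcal T\ge E/K$. Let $\|\cdot\|$ be the $L^2$ norm on $[t_0,t_1]$, where $t_0=(k_d/k_i)\ln E$ and $t_1>t_0$ is arbitrary. Along the solution $\beta/\mathcal T\le\chi'\le K$, so (17) gives
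$$g\|\dot V\|^2\le KE,\qquad\|\dot\eta\|^2\le KE\mathcal T,\qquad\|z\dot u\|^2\le KE^2\le KE\mathcal T.\tag{18}$$

*Step 2: for large $E$, we have $\|\dot z\|^2\le KE\mathcal T$.* By (5),
$$w\dot I^2=\tfrac d{dt}(\dot I\dot V)+w\dot V^2+g\dot I\dot V+\dot u(I\dot I-V\dot V).$$
Integration and Young's inequality yield
$$\|\dot z\|^2\le K\big(\|\dot V\|^2+E\mathcal T\big).\tag{19}$$
If $g\ge1/\mathcal T$, the claim follows from (18).

Otherwise $g\le K/E$, and so $|\ell||z|\le K$. Then
$$-y=w|z|^2-V-\ell I\ge\frac{|z|^2}{2c_+}-K,\qquad \tfrac d{dt}|z|^2=2I-2\ell V\le|z|^2+K.$$
Put $\xi=\eta-|z|^2/(2c_+(k_d+k_i))$. These inequalities give $k_d\dot\xi+k_i\xi\ge-K$. As $\xi(0)\ge-KE$, we have $\xi\ge-K$ for $t\ge t_0$. Consequently $|z|^2\le K(1+|\eta|)$ and $|z|^2\chi'(\eta)\le K$ for $t\ge t_0$.

By (9) and (16),
$$\dot V=k_d\ddot\eta+\big(k_i+|z|^2\chi'(\eta)\big)\dot\eta-g(y-V_0\dot I).$$
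Multiply by $\dot V$ and integrate the first term by parts. The boundary terms are at most $KE^{3/2}$. Also $|\ddot V|\le|z\dot u|+K|\dot z|$ and $g|y-V_0\dot I|\le KE^{-1/2}|\dot z|$. With (18), we get
$$\|\dot V\|^2\le K\sqrt{E\mathcal T}\,\|\dot z\|+KE\mathcal T+KE^{-1/2}\|\dot z\|^2.$$
Together with (19), this proves the claim.

*Step 3: halving.* We have $|y|\le K(1+|\dot z|^2)$ and $k_d\frac d{dt}|\eta|\le-k_i|\eta|+|y|$. Step 2 therefore gives
$$\int_{t_0}^{t_0+\tau}N\,dt\le K(E\mathcal T+\tau).$$
Take $\tau$ to be a large constant times $\mathcal T$. If $E$ exceeds a constant $E_*$, then $N\le E/2$ at some time before $K\mathcal T(E)$. Restart from that time and repeat. Since $\mathcal T(2^{-k}E)\le2^{-k}\mathcal T(E)$, the set $N\le E_*$ is reached within time $K\mathcal T(E)$.

*Step 4: convergence.* Solutions are bounded. By LaSalle's principle, $\dot\eta=0$ and $g\dot V=0$ on their limit sets, so $u$ and $y$ are constant along solutions there. If $g=0$, then (9) gives $\dot V=0$ as well. Now (5) gives $\dot I=0$, hence $y=0$ and $\eta=0$. Thus $S_d$ decreases to zero. By Dini's theorem, the convergence is uniform on the compact set of data $N(0)\le E_*$, $g\in[0,g_0]$. ∎

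### D. Controllers with Additional Storage

A general design based on (6) makes $S+\Phi(u)+W$ nonincreasing, where $W$ may depend on any plant or controller variables. If $0\le W\le B$ along a trajectory, then
$$S_d(t)\le S_d(s)+B\qquad\text{for all }s\le t.\tag{20}$$
This covers bounded output shaping terms. It also covers the second-order controller of [2, Theorem 3.1], where $W$ is proportional to $\dot u^2$, as long as Assumption 1 holds.

**Theorem 3 (Storage versus time).** Let Assumption 1 hold, let $r$ be sufficiently large, and let $0\le B\le r^2/2$.

**(a)** If $g\le r^{-2}$, every descent from $r$ to $r/2$ that satisfies (20), for any real function $\Phi$, has duration
$$T\ge\frac{r^2}{K\sqrt{1+B}}.$$

**(b)** If $g=0$, some descent from $r$ to $r/2$ satisfies (20) for a shaping function and has $T\le Kr^2/\sqrt{1+B}$.

*Proof.* For (a), let $h=\sqrt{1+B}/r$, so that $1/r\le h\le1$ and $|\ell|\le2h$. By (12), on any subinterval of length at most one,
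$$\max a-\min a\le K(\max c-\min c+h).\tag{21}$$

A *cell* is an interval $[jh,(j+1)h]$, with $j$ an integer, contained in the range of $c$. There are at most $K/h$ cells. A *passage* is a time interval on which $c$ goes from one end of a cell to the other through its interior. Passages do not overlap, and those of one cell alternate in direction. Call a passage *fast* if it lasts at most one unit of time, and *slow* otherwise. There are at most $T$ slow passages.

Fix a cell $[c_1,c_2]$, and let $\Phi_1,\Phi_2$ be the values of $\Phi$ at its ends. Put
$$d=c_1^{-2}-c_2^{-2}\ge h/K,\qquad Y=2(\Phi_2-\Phi_1)/d.$$
Assign to each passage the amplitude $\alpha$ at its end on the level $c_1$. During a fast passage, $a^2$ changes by at most $Krh$, by (21). We apply (20) across a fast passage, and also between two visits to $c_1$. Since $B/h+r\le2r^2h$, there is a number $Q=Kr^2h$ such that:

1. a fast upward passage has $\alpha^2\ge Y-Q$;
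2. a fast downward passage has $\alpha^2\le Y+Q$;
3. from any passage to a later one, $\alpha^2$ increases by at most $Q$.

Call a passage *central* if $|\alpha^2-Y|\le2Q$. A fast passage with $\alpha^2>Y+2Q$ is upward. Its predecessor in the cell, if there is one, is downward with $\alpha^2>Y+Q$, and is therefore slow. Likewise, a fast passage with $\alpha^2<Y-2Q$ is the last of its cell or is followed by a slow upward one. Over all cells, there are thus at most $T+K/h$ fast noncentral passages.

Divide $[r/2,r]$ into $n=\lceil1/h\rceil$ equal parts, and choose descents $J_k$ through them as in Lemma 3. The central passages of one cell have amplitudes in an interval of length $Krh$, so they occur in at most $K$ of the $J_k$. Let $m_k$ count the cells with a central passage in $J_k$. Then $\sum m_k\le Kn$, so at least half of the indices have $m_k\le K$.

For such an index, cut $J_k$ into at most $T_k+1$ pieces of length at most one. On a piece, the range of $c$ has length at most $2h$ plus $h$ times the number of cells passed, and all passages are fast. Let $p_k$ count the fast noncentral passages in $J_k$. By (21),
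$$\frac r{2n}\le Kh\big[(T_k+1)(m_k+1)+p_k\big].$$
Summing over these indices gives $r/4\le KhT+K$, which proves (a).

For (b), Theorem 1(b) covers $B\le1$. For $B>1$, take the function $q$ from its proof with $\delta=1/4$. Use (15) with $\beta=\Delta/(2r)$, and impose
$$\eta=a+\mu q(\theta),\qquad 0<\mu\le r/4.$$
While $r/2\le a\le r$, this keeps $c$ in $(\bar c,c_+)$. Differentiating the relation and using (14) gives $\dot c=(\beta\mu q'/c)(1+O(1/r))$. So $a$ is nonincreasing, and each turn lowers it by at least $\beta\mu/K$ in time at most $K$. Hence $T\le Kr^2/\mu$.

At fixed $a$, the derivative of $a^2/(2c^2)+\Phi$ with respect to $c\ge\bar c$ is $(\eta^2-a^2)/c^3$. Its minimum $F(a)$ is attained at $\eta=a$ and is nondecreasing in $a$. Along the trajectory,
$$0\le S_d-F(a)\le\beta\mu\cdot Kr\mu\le K_2\mu^2,$$
where we may take $K_2\ge8$. The choice $\mu=\sqrt{B/K_2}$ gives (20) and the stated time. ∎

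**Remark 3 (Avoiding the limit).** By Theorem 3, the time-optimal order $T=O(r)$ requires additional storage of the order of the whole energy. Alternatively, the matrix in (1) can be allowed to depend on $u$. By (6) and (8),
$$\frac d{dt}\frac{S}{(1-u)^2}=-gc^2\dot V^2+c^3\dot u\,(\dot I-\ell\dot V).$$
This storage function equals $a^2/2$. It is nonincreasing along the trajectories of Theorem 3(b) with $B=r^2/2$, which have $T\le Kr$.

## IV. Application to the Original Input Shaping Law

The preceding results assume a duty limit below one. We now drop that limit and show that law (2) can then fail at positive current and voltage.

**Proposition 3 (Runaway of the boost converter).** Consider (4) with $V_0=0$ and $g=0$, under law (2) with $u(0)=\bar u\in(0,1)$. Suppose that one of the following holds:

- **(i)** the gains are arbitrary, and $z(0)$ is the steady state for a sufficiently large load conductance;
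- **(ii)** the normalized gains satisfy $k_d,k_i\le1/5$, and $z(0)=0$.

Then $I,V>0$ and $0<u<1$ for all $t>0$, and both $I$ and $V$ grow linearly in time.

*Proof.* Write $z=Re^{\mathrm i\vartheta}$ and $\bar w=1-\bar u$. The closed loop is
$$\dot R=\cos\vartheta,\qquad R^2\dot\vartheta=-y,\qquad k_d\dot w=k_i(\bar w-w)+y,\qquad y=V-wR^2.$$
The function $\Theta=\vartheta+k_dw/R^2$ satisfies
$$R^2\dot\Theta=k_i(\bar w-w)-2k_dw\cos\vartheta/R.\tag{22}$$
Let $Z=\sin\Theta+k_i/R$, and let $\Omega$ be the set on which
$$0<w<1,\qquad R^2>V,\qquad 0<\vartheta<\Theta<\pi/2,\qquad Z<1.$$

In $\Omega$ we have $\dot Z\le k_i(\cos\Theta-\cos\vartheta)/R^2\le0$. Hence $\Theta$ stays away from $\pi/2$, and $\dot R$ is bounded below by a positive constant. Both $V$ and $R^2-V$ increase, since their derivatives are $wI$ and $(2-w)I$. Moreover, $\dot w>0$ at $w=0$ and $\dot w<0$ at $w=1$. Thus $\Omega$ is forward invariant, and $R$ and $I$ grow linearly.

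Since $k_d\dot w\le k_i+R-wR^2$, we have $w\to0$. By (22), $\Theta$ is eventually increasing, and $\Theta-\vartheta\to0$. So $\vartheta$ has a positive limit, and $V$ also grows linearly.

In case (i), $z(0)=g_1\bar c^2+\mathrm i\bar c$, where $g_1$ is the rejected conductance. The initial state lies in $\Omega$ for large $g_1$.

In case (ii), as long as $0<w<1$ and $0<t\le1$, equations (4) give $0<V\le t^2/2$ and $t-t^3/6\le I\le t$. Then $R^2>V$, so $w$ cannot leave $(0,1)$. At $t=1$ we have $R\ge5/6$ and $\Theta\le\arctan(0.6)+0.288<0.83$. Hence $Z<0.74+0.24<1$, and the state is in $\Omega$. ∎

**Remark 4 (Positive loads).** By continuous dependence on $g$, the peak voltage from these initial states tends to infinity as $g\downarrow0$. Under the constant input $u=\bar u$, the distance $|z-\bar z|$ never increases. The load robustness of (2) therefore concerns the steady state and does not extend to the overshoot. The gains simulated in [1] exceed the bound in case (ii), but case (i) applies to them.

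**Remark 5 (Clipping).** Clipping (2) at $u_+$ does not restore convergence at no load. If $u=u_+$ and $a^2-c_+a>c_+k_i$, then (14) gives $-y>k_i$ throughout the turn. The input stays at $u_+$ and the amplitude stays constant. The limiter of Theorem 2 avoids this failure.

## V. Conclusions and Future Works

For the average boost and buck-boost converters at vanishing load, with a duty cycle bounded away from one, input shaping removes a large oscillation with a mean power of asymptotically at most $P^\star$. This constant is sharp. For a fixed shaping function, the original law with a suitable static limiter attains every settling time allowed by the integral test. With the storage function (1), the time-optimal order requires additional controller storage proportional to the energy being removed.

The proofs use the fact that these converters have a single oscillatory mode. The corresponding limits for the Ćuk converter and for DC networks, where the duty cycle can transfer energy between modes, are not addressed here.

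## References

[1] K. C. Kosaraju, M. Cucuzzella, J. M. A. Scherpen and R. Pasumarthy, "Differentiation and passivity for control of Brayton-Moser systems," *IEEE Trans. Autom. Control*, 2021; arXiv:1811.02838.

[2] Y. Kawano, K. C. Kosaraju and J. M. A. Scherpen, "Krasovskii and shifted passivity based control," *IEEE Trans. Autom. Control*, 2021; arXiv:1907.07420.

[3] M. Cucuzzella, R. Lazzari, Y. Kawano, K. C. Kosaraju and J. M. A. Scherpen, "Robust passivity-based control of boost converters in DC microgrids," *Proc. IEEE Conf. Decision and Control*, 2019; arXiv:1902.10273.

[4] Y. Kawano, A. Moreschini and M. Cucuzzella, "Krasovskii passivity for sampled-data stabilization and output consensus," arXiv:2306.09706.

[5] S. R. Sanders and G. C. Verghese, "Lyapunov-based control for switched power converters," *IEEE Trans. Power Electron.*, vol. 7, no. 1, 1992.

[6] D. Zonetti, G. Bergna-Diaz, R. Ortega and N. Monshizadeh, "PID passivity-based droop control of power converters: Large-signal stability, robustness and performance," *Int. J. Robust Nonlinear Control*, 2022; arXiv:2101.05047.

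[7] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*. Interscience, 1962.
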